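# Fair learning with a single score: a classification of convex parity criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

Under exact demographic parity, the optimal fair classifier for every misclassification cost is a threshold of one function, the solution of the fair regression problem. We determine which other fairness criteria, exact or approximate, have this property. We consider all convex criteria that compare the groups' false and true positive rates symmetrically, and show that the property holds for precisely three explicit families. For every other criterion and every small tolerance $\varepsilon$, there is a distribution under which each fair score has excess risk at least $c\varepsilon$ at some threshold. In particular, the property holds for exact equalized odds with any number of groups, and for approximate equalized odds with two groups. With three or more groups, it fails for every criterion in our class that bounds the gaps in both error rates while allowing slack in both. Among the corresponding relaxations of demographic parity, only the bound on the largest gap retains it.

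## 1 Introduction

A risk score is usually built once and then used by many decision makers, each with their own cut-off. Without fairness requirements this practice costs nothing, because the thresholds of the regression function are optimal for all misclassification costs. Gaucher, Schreuder and Chzhen (2023) showed that the same is true under exact demographic parity in the awareness framework. The regression function is then replaced by the optimal fair regression function of Chzhen et al. (2020) and Le Gouic et al. (2020). They left other fairness notions for future work.

Later studies of this link have kept the exact independence constraint. Divol and Gaucher (2024) proved that, under unawareness with two groups, the link holds if and only if the optimal decision sets are nested. Feng et al. (2026) treated general losses. Related results on signals that are independent of a protected variable appear in He et al. (2021) and Strack and Yang (2024).

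In applications, however, constraints are usually approximate, and they often concern error rates. For a *fixed* cost, optimal classifiers under such constraints are well understood (Hardt et al., 2016; Agarwal et al., 2018; Zeng et al., 2022; Xian and Zhao, 2024; Jiang and Dobriban, 2025). Scores that are approximately *fair* at all thresholds have also been constructed (Agarwal et al., 2019; Jiang et al., 2019; Kwegyir-Aggrey et al., 2022). We ask when such a score can be *optimal* at all thresholds.

**Contributions.**

1. We classify the symmetric convex criteria on error rates for which fair regression solves fair classification (Theorem 2). We do the same for criteria on acceptance rates (Theorem 3).
2. In the positive cases we construct the optimal score without any assumption on the distribution. Its thresholds also maximize linear-fractional performance measures.
3. In the negative cases we prove a loss linear in the tolerance. For approximate equalized odds, this is the order of the entire benefit of relaxing the constraint.
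4. We settle the question for the two standard criteria that compare each group with the population average (Theorem 4).

The positive results use the comparison of experiments of Blackwell (1953) and the lattice method of Topkis (1978). For *exact* equal opportunity and equalized odds, they are a short step from the ROC analysis of Hardt et al. (2016). The relaxed cases and the converse are the main novelty.

## 2 Problem setup

Let $(X,S,Y)\in\mathcal X\times[K]\times\{0,1\}$, where $K\ge2$ and $p_{sy}=\mathbb P(S=s,Y=y)>0$. Classifiers $g\in\{0,1\}$ and scores $f\in[0,1]$ are functions of $(X,S)$ and of an independent random seed. The error rates of $g$ form the vector $r(g)=(r_1,\dots,r_K)$, where
$$r_s=(x_s,y_s)=\big(\mathbb P(g=1\mid S=s,Y=0),\ \mathbb P(g=1\mid S=s,Y=1)\big).$$

A *constraint* is a closed set $\mathcal C\subset(\mathbb R^2)^K$ containing the rates of both constant classifiers. A classifier is *fair* if $r(g)\in\mathcal C$. A score is *fair* if $\mathbb 1\{f>t\}$ is fair for all $t\in(0,1)$. For exact demographic parity this says $f\perp S$, and for exact equalized odds it says $f\perp S\mid Y$.

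The cost-sensitive risk is
$$R_t(g)=t\,\mathbb P(g=1,Y=0)+(1-t)\,\mathbb P(g=0,Y=1),$$
and $R_t^*$ is its minimum over fair classifiers. With $\theta=t/(1-t)$, minimizing $R_t$ amounts to maximizing
$$J_\theta(r)=\sum_s(p_{s1}y_s-\theta p_{s0}x_s).$$
The *regret* of $f$ at $t$ is $R_t(\mathbb 1\{f>t\})-R_t^*$. A fair score is *universal* if its regret vanishes for all $t\in(0,1)$.

**Lemma 1.** *If a universal score exists, then the minimizers of $\mathbb E(Y-f)^2$ over fair scores are exactly the universal scores.*

*Proof.* Considering $Y=0$ and $Y=1$ separately gives $\mathbb E(Y-f)^2=2\int_0^1R_t(\mathbb 1\{f>t\})\,dt$. The regret of a fair score is non-negative and right-continuous in $t$. Its integral is therefore zero if and only if it vanishes everywhere. ∎

Thus fair regression solves all the fair classification problems if and only if a universal score exists.

**Notation.** Write $p_s=\mathbb P(S=s)$, $\eta=\mathbb E[Y\mid X,S]$ and $\mathbf 1=(1,1)$. Inequalities, $\vee$ and $\wedge$ are coordinatewise. For $w\in[0,1]$, set
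$$m_w(x,y)=(1-w)x+wy,\qquad z(x,y)=y-x,\qquad n_w=(-w,1-w).$$
Then $r=m_w(r)\mathbf 1+z(r)n_w$ for $r\in\mathbb R^2$, and $m_{w'}(n_w)=w'-w$. Moving any $r_s$ in a direction $n_w$ strictly increases $J_\theta$.

We call $m_w$ a *rate*. The choices $w=0$, $w=1$ and $w=\mathbb P(Y=1\mid S=s)$ give the false positive rate (FPR), the true positive rate (TPR) and the acceptance rate of group $s$.

An *ROC set* is a compact convex $Z\subset[0,1]^2$ with $0\in Z=\mathbf 1-Z$. The attainable values of $r_s$ form an ROC set $Z_s$. The upper frontier $\Gamma(Z)$, including any vertical part at $x=0$, is a concave curve from $0$ to $\mathbf 1$, and it is totally ordered. We use two facts.

**(F1)** *For $r\in Z$ and $w\in[0,1]$, there is $\tau\ge0$ with $r+\tau n_w\in\Gamma(Z)$.*

Indeed, $\Gamma(Z)$ has a point directly to the left of $r$ and a point directly above it, possibly equal to $r$. On the arc between them, $m_w$ takes the value $m_w(r)$.

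**(F2)** *Let $Z\subset Z_s$ be an ROC set, and let $\gamma(u)$ be the point of $\Gamma(Z)$ with $m_{1/2}=u$. There is a randomized statistic $\zeta_s$ on group $s$ such that $\mathbb 1\{\zeta_s<u\}$ has rates $\gamma(u)$ for every $u\in[0,1]$.*

The two coordinates of $\gamma$ are continuous distribution functions with a non-increasing likelihood ratio. By the Neyman–Pearson lemma, this pair of laws has ROC set $Z$. Blackwell (1953) proved that if the ROC set of one pair of laws is contained in that of another, then the first pair is the image of the second under a Markov kernel. This kernel gives $\zeta_s$.

## 3 A single rate: a warm-up

**Theorem 1.** *Let $w_1,\dots,w_K\in[0,1]$. Let $\Lambda\subset\mathbb R^K$ be closed, stable under $\vee$ and $\wedge$, and contain $(0,\dots,0)$ and $(1,\dots,1)$. Then the constraint $(m_{w_s}(r_s))_s\in\Lambda$ admits a universal score.*

This covers demographic parity, equal opportunity and FPR parity. Each may be imposed exactly, through a bound on the largest gap, or through a bound on ratios such as the four-fifths rule. All our positive results come from the following lemma.

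**Lemma 2.** *Let $Z_s'\subset Z_s$ be ROC sets. Suppose that a compact set $L\subset\mathcal C\cap\prod_s\Gamma(Z_s')$ is stable under $\vee$ and $\wedge$. Suppose also that, for each $\theta>0$, it contains a maximizer of $J_\theta$ over $\mathcal C\cap\prod_sZ_s$. Then a universal score exists.*

*Proof.* Since $J_\theta$ is linear, its maximizers in $L$ form a compact lattice. Let $r(\theta)$ be the least one. For $\theta>\theta'$, put $r=r(\theta)$ and $r'=r(\theta')$. Then
$$J_\theta(r\wedge r')+J_{\theta'}(r\vee r')-J_\theta(r)-J_{\theta'}(r')=(\theta-\theta')\sum_sp_{s0}(x_s-x_s')_+\ge0.$$
Hence $r\wedge r'$ maximizes $J_\theta$, and so $r\le r'$.

The functions $u_s(t)=m_{1/2}\big(r_s(t/(1-t))\big)$ are therefore non-increasing. Apply (F2) to each $Z_s'$ and define
$$f^*=\sup\{t\in(0,1):\zeta_S<u_S(t)\},\qquad \sup\emptyset=0.\tag{1}$$
The rates of $\mathbb 1\{f^*>t\}$ are $\lim_{\theta'\downarrow\theta}r(\theta')$. This limit belongs to $L$ and maximizes $J_\theta$. ∎

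*Proof of Theorem 1.* Take $L=\mathcal C\cap\prod_s\Gamma(Z_s)$. By (F1), any fair point can be moved into $L$ without decreasing $J_\theta$. Each $m_{w_s}$ is non-decreasing on the chain $\Gamma(Z_s)$, so it commutes there with $\vee$ and $\wedge$. Hence $L$ is a lattice, and Lemma 2 applies. ∎

If $\eta$ has no atoms in any group, $\zeta_s$ can be taken to be a function of $\eta$. The score in Theorem 1 is then deterministic.

## 4 General convex criteria

A *criterion* is a closed convex set $\mathcal K\subset(\mathbb R^2)^K$ that is invariant under permutations of the groups and contains
$$\mathcal D=\{r:r_1=\dots=r_K\}.$$
Being closed and convex, it satisfies $\mathcal K+\mathcal D=\mathcal K$. The constraint at tolerance $\varepsilon>0$ is $\varepsilon\mathcal K$. Any symmetric seminorm of the differences between groups defines a criterion. Exact equalities are allowed as well.

**Theorem 2 (Classification).** *Consider the following types of criteria.*

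- **(A)** *One gap: for some $w\in[0,1]$ and $\rho\in[0,\infty]$,*
$$\mathcal K=\{r:|m_w(r_s)-m_w(r_{s'})|\le\rho\ \text{ for all }s,s'\}.$$
- **(B)** *One exact parity and a max-stable condition: for some $w\in[0,1]$ and some closed convex $\mathcal J\subset\mathbb R^K$ stable under $\vee$,*
$$\mathcal K=\{r:m_w(r_1)=\dots=m_w(r_K),\ (z(r_s))_s\in\mathcal J\}.$$
- **(C)** *$K=2$, and $\mathcal K$ is any intersection of criteria of type (A).*

*If $\mathcal K$ has one of these types, a universal score exists for every distribution and every $\varepsilon>0$.*

*Otherwise there is $c>0$ such that, for every sufficiently small $\varepsilon$, there is a distribution with finitely many feature values under which every fair score has regret at least $c\varepsilon$ at some threshold.*

We say that *the link holds* in the first case and that it *fails linearly* in the second. Acceptance rates involve the base rates, so they require a separate statement.

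**Theorem 3 (Relaxations of demographic parity).** *Let $\mathcal A\subset\mathbb R^K$ be closed, convex and permutation invariant, and let it contain all constant vectors. For the constraint $(\mathbb P(g=1\mid S=s))_s\in\varepsilon\mathcal A$, the link holds if*
$$\mathcal A=\{a:\max_sa_s-\min_sa_s\le\rho\}\quad\text{for some }\rho\in[0,\infty].$$
*Otherwise it fails linearly.*

The table lists some consequences. Here $\Delta$ is a difference between two groups, and bounds apply to all pairs.

| Constraint | $K=2$ | $K\ge3$ |
|---|---|---|
| Gap in acceptance rate, TPR, FPR, or $(\mathrm{TPR}+\mathrm{FPR})/2$ | holds | holds |
| Unweighted standard deviation of one such rate | holds | fails |
| Exact equalized odds | holds | holds |
| $\Delta\mathrm{TPR}=0$ and $\lvert\Delta\mathrm{FPR}\rvert\le\varepsilon$ | holds | holds |
| $\max(\lvert\Delta\mathrm{TPR}\rvert,\lvert\Delta\mathrm{FPR}\rvert)\le\varepsilon$ | holds | fails |
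| $\lvert\Delta\mathrm{TPR}\rvert+\lvert\Delta\mathrm{FPR}\rvert\le\varepsilon$ | fails | fails |
| Gap in balanced accuracy | fails | fails |

**Discussion.** For $K\ge3$, a criterion with non-empty interior that bounds the gaps in both error rates is of neither type (A) nor type (B). No choice of norm therefore repairs approximate equalized odds.

The mechanism is as follows. The optimal FPR of one group can be dictated by a second group, and its optimal TPR by a third. As the cost changes, its optimal rates trace a staircase. A single score following that staircase would have to isolate positive individuals better than the features allow.

The order $\varepsilon$ is sharp for $\max(|\Delta\mathrm{TPR}|,|\Delta\mathrm{FPR}|)\le\varepsilon$. Given a fair classifier, the point $(\max_sx_s,\min_sy_s)$ is within $\varepsilon$ of every $r_s$ in each coordinate. Either it belongs to every $Z_s$, or it lies below the diagonal and is improved upon by a diagonal point. Exact equalized odds thus costs at most $\varepsilon$ more, and its universal score has regret at most $\varepsilon$. In the worst case, using a single score forfeits a fixed fraction of everything the relaxation offers.

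Type (A) and the positive half of Theorem 3 follow from Theorem 1. We now treat types (B) and (C), allowing the weights to depend on the group.

**Proposition 1.** *Let $w_s\in[0,1]$, and let $\mathcal J\ni0$ be closed, convex and stable under $\vee$. The constraint*
$$m_{w_1}(r_1)=\dots=m_{w_K}(r_K),\qquad (z(r_s))_s\in\mathcal J$$
*admits a universal score.*

*Proof.* For $a\in[0,1]$, let
$$F_a=\{z\in\mathcal J:a\mathbf 1+z_sn_{w_s}\in Z_s\text{ for all }s\}.$$
This set is compact, contains $0$ and is stable under $\vee$. It thus has a greatest element $z^*(a)\ge0$. Among fair points with common rate $a$, this element maximizes every $J_\theta$.

The graph of $a\mapsto F_a$ is compact and convex. Each $z_s^*$ is therefore concave and upper semicontinuous on $[0,1]$, hence continuous. It follows that
$$Z_s'=\{a\mathbf 1+zn_{w_s}:0\le a\le1,\ -z_s^*(1-a)\le z\le z_s^*(a)\}$$
is an ROC set contained in $Z_s$. By (F1), the point $\gamma_s(a)=a\mathbf 1+z_s^*(a)n_{w_s}$ lies on the chain $\Gamma(Z_s')$. Since $m_{w_s}(\gamma_s(a))=a$, it increases with $a$. Apply Lemma 2 to the compact chain $L=\{(\gamma_s(a))_s:a\in[0,1]\}$. ∎

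**Proposition 2.** *Let $K=2$. Any family of constraints*
$$|m_{w_1^i}(r_1)-m_{w_2^i}(r_2)|\le\rho_i,\qquad i\in I,$$
*with $\rho_i\ge0$ and $(w_1^i-w_1^j)(w_2^i-w_2^j)\ge0$ for all $i,j$, admits a universal score.*

With two groups one may therefore impose demographic parity, equal opportunity and FPR parity together, each with its own tolerance.

*Proof.* The set $F=\mathcal C\cap(Z_1\times Z_2)$ is compact, convex and invariant under $(r_1,r_2)\mapsto(\mathbf 1-r_1,\mathbf 1-r_2)$. Its projections $Z_1',Z_2'$ are thus ROC sets. As in Theorem 1, $L=\mathcal C\cap(\Gamma(Z_1')\times\Gamma(Z_2'))$ is a lattice. By Lemma 2, it suffices to show that every maximizer $(r_1,r_2)$ of $J_\theta$ over $F$ lies in $L$.

Suppose, without loss of generality, that $r_1\notin\Gamma(Z_1')$. By (F1) for $w=0,1$ and convexity, there is $\tau>0$ with $r_1+\tau n_w\in Z_1'$ for all $w\in[0,1]$. Each pair $(r_1+\tau n_w,r_2)$ has a larger objective, so it violates a constraint. Let $W^+$ be the set of $w$ for which some difference
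$$m_{w_1^i}(r_1+\tau n_w)-m_{w_2^i}(r_2)$$
exceeds $\rho_i$. Let $W^-$ be the set for which some such difference is below $-\rho_i$.

The first kind of violation requires $w<w_1^i$, and the second requires $w>w_1^i$. So $1\notin W^+$ and $0\notin W^-$. The two sets are open in $[0,1]$ and cover it, hence they share a point $w$. The corresponding indices $i,j$ satisfy $w_1^j<w<w_1^i$, and thus $w_2^j\le w_2^i$.

By the definition of $Z_1'$, there is $r_2'$ with $(r_1+\tau n_w,r_2')\in F$. Both violations have disappeared, so
$$m_{w_2^j}(r_2'-r_2)<0<m_{w_2^i}(r_2'-r_2).$$
The affine function $v\mapsto m_v(r_2'-r_2)$ is then negative at $0$ and positive at $1$. That is, $r_2'$ has a lower FPR and a higher TPR than $r_2$. Both groups have improved, which contradicts optimality. ∎

**Remark (Non-decomposable measures).** Let $f^*$ be universal, and consider a utility with positive denominator,
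$$\mathrm U(g)=\frac{\mathsf n_0+\mathsf n_1\mathbb E[Yg]+\mathsf n_2\mathbb E[g]}{\mathsf d_0+\mathsf d_1\mathbb E[Yg]+\mathsf d_2\mathbb E[g]}.$$
Let $\mathrm U^*$ be its maximum over fair classifiers. Assume that $\kappa=\mathsf n_1-\mathrm U^*\mathsf d_1>0$ and $t^*=(\mathrm U^*\mathsf d_2-\mathsf n_2)/\kappa\in(0,1)$. The numerator minus $\mathrm U^*$ times the denominator has maximum zero, and it equals a constant minus $\kappa R_{t^*}(g)$. Hence $\mathbb 1\{f^*>t^*\}$ maximizes $\mathrm U$.

Moreover, the convex function $t\mapsto\max_{g\text{ fair}}\mathbb E[(Y-t)g]$ has subgradient $-\mathbb P(f^*>t)$ and vanishes at $1$. It therefore equals $\mathbb E(f^*-t)_+$. For the $\mathrm F_1$-score this gives $t^*\,\mathbb P(Y=1)=\mathbb E(f^*-t^*)_+$. The threshold equation of Gaucher et al. (2023) thus remains valid in all our positive cases.

## 5 The converse

### 5.1 Local obstructions

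Fix a closed convex $\mathcal K\supset\mathcal D$, not necessarily symmetric. A *local problem* is specified by:

- a point $k\in\mathcal K$, with tangent cone $T=\overline{\bigcup_{\lambda>0}(\mathcal K-k)/\lambda}$;
- weights $\alpha_s,\beta_s>0$;
- concave functions $h_s:\mathbb R\to\mathbb R$ made of finitely many linear pieces of positive slope.

For $u=(x_s,y_s)_s$ and $\theta>0$, the problem is
$$\text{maximize }\ J_\theta(u)=\sum_s(\beta_sy_s-\theta\alpha_sx_s)\quad\text{over }u\in T\text{ with }y_s\le h_s(x_s)\text{ for all }s.\tag{$P_\theta$}$$

We call it an *obstruction* if there are two or three values $\theta_1>\theta_2\ (>\theta_3)$ with unique solutions $u^i$, and one of the following holds:

- **(O1)** $u^1\not\le u^2$;
- **(O2)** for some $s$, the point $u_s^1-u_s^2+u_s^3$ lies strictly above the graph of $h_s$.

**Lemma 3.** *If an obstruction exists, the link fails linearly for $\mathcal K$. The distributions can be chosen with $(p_{s0},p_{s1})_s$ proportional to $(\alpha_s,\beta_s)_s$.*

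The proof is in Appendix A. The next lemma produces obstructions of the first kind.

**Lemma 4.** *Let $T$ be polyhedral. Let $\ell_s$ be linear forms on $\mathbb R^2$, with negative $x$-coefficient and positive $y$-coefficient, such that $J_1(u)\le\sum_s\ell_s(u_s)$ on $T$. Suppose that $v=(v_s)_s$ satisfies:*

1. *$\ell_s(v_s)=0$ for all $s$;*
2. *$\{u\in T:J_1(u)=0,\ u_s\in\mathbb Rv_s\text{ for all }s\}=\mathbb Rv$;*
3. *the first coordinates $x(v_s)$ take both signs, and $\sum_s\alpha_sx(v_s)\ne0$.*

*Then suitable functions $h_s$ give an obstruction.*

*Proof.* Choose $h_s$ so that its graph meets the line $\ell_s=0$ exactly in the segment $[-v_s,v_s]$, possibly a point, and lies below it elsewhere. Then $J_1\le0$ on the feasible set, and the solution set of $(P_1)$ is $[-v,v]$.

This is a linear program with a bounded optimal face. For $\theta$ close to $1$, its solutions stay in that face. By the last part of condition 3, they are $v$ on one side of $\theta=1$ and $-v$ on the other. These two points are incomparable, which gives (O1). ∎

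### 5.2 Proof of Theorems 2 and 3

Let $\mathcal K$ be a criterion with no obstruction. By Lemma 3, it suffices to show that it has type (A), (B) or (C).

Let $E\subset\mathbb R^2$ be the span of all differences $r_s-r_{s'}$ with $r\in\mathcal K$. Subtracting from $r$ its image under a transposition shows that
$$\operatorname{span}\mathcal K=\{r:r_s-r_{s'}\in E\text{ for all }s,s'\}.$$
If $E=\{0\}$, then $\mathcal K=\mathcal D$, which has type (B). Steps 1 and 2 treat $\dim E=2$, and Steps 3 and 4 treat $\dim E=1$.

Call a linear form on $\mathbb R^2$ *mixed* if its coefficients are non-zero and have opposite signs. Every other form is a multiple of a rate. Call a boundary point of a convex set *smooth* if the tangent cone there is a half-space. A closed convex set with non-empty interior is the intersection of its supporting half-spaces at smooth points (Rockafellar, 1970, Theorem 18.8).

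**Step 1: if $\dim E=2$, then $\mathcal K$ is an intersection of criteria of type (A).**

At a smooth point, write $T=\{u:\sum_s\delta_s(u_s)\le0\}$. Since $\mathcal K+\mathcal D=\mathcal K$, we have $\sum_s\delta_s=0$. We claim that no two groups, say $1$ and $2$, admit slopes $\sigma_1,\sigma_2>0$ with
$$\delta_1(1,\sigma_1)\,\delta_2(1,\sigma_2)>0.\tag{2}$$

Suppose they do, and put $\sigma_s=1$ for $s\ge3$. Take $\beta_s=N_s$ large, $\alpha_s=N_s\sigma_s$, and
$$\ell_s(x,y)=N_s(y-\sigma_sx)-\delta_s(x,y).$$
These forms have the signs required in Lemma 4, and $J_1=\sum_s\ell_s+\sum_s\delta_s$. The kernel of $\ell_s$ is spanned by $e_s=(1,\sigma_s')$, where $\sigma_s'\to\sigma_s$ as $N_s\to\infty$. Set
$$v_1=e_1/\delta_1(e_1),\qquad v_2=-e_2/\delta_2(e_2),\qquad v_s=0\quad(s\ge3).$$
Conditions 1 and 2 of Lemma 4 hold. Condition 3 follows from (2) once $N_1/N_2$ is large. This gives an obstruction and proves the claim.

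If three of the $\delta_s$ were non-zero, we could choose $\sigma>0$ so that none of the three vanishes at $(1,\sigma)$. Two of the values would have the same sign, giving (2). So exactly two are non-zero, and they are $\delta$ and $-\delta$. If $\delta$ were mixed, then $\delta(1,\sigma)$ would take both signs for $\sigma>0$, giving (2) again.

Each supporting half-space at a smooth point thus has the form $m_w(r_s-r_{s'})\le\rho$. By symmetry,
$$\mathcal K=\{r:r_s-r_{s'}\in D\text{ for all }s,s'\},\qquad D=\bigcap_{w\in W}\{|m_w|\le\rho_w\},$$
for some $W\subset[0,1]$ and finite $\rho_w$. For $K=2$ this is type (C).

**Step 2: if moreover $K\ge3$, then $|W|\le1$.**

Otherwise $D$ is compact, with $0$ in its interior. If $(x,y),(x',y')\in D$, then $(x\wedge x',y\vee y')\in D$. Indeed, when the two points are comparable, every rate of the new point lies between their rates. When they are not, the new point is one of them.

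Let $d$ maximize $y-x$ on $D$. By this closure property, $D-d\subset\{x\ge0,y\le0\}$. The tangent cone of $D$ at $d$ is therefore generated by $-n_b$ and $-n_a$ for some $0\le b<a\le1$. It equals $\{m_a\le0\le m_b\}$. At $k=(d,0,\dots,0)$ we obtain
$$T=\Big\{u:m_b(u_1)\ge\max_{s\ge2}m_b(u_s),\ \ m_a(u_1)\le\min_{s\ge2}m_a(u_s)\Big\}.$$
Given $u_2,\dots,u_K$, the unique best $u_1$ in this cone makes both inequalities tight. It is a Lipschitz function of the other points.

Let $e$ and $e'$ be the positive multiples of $(1,4)$ and $(1,2)$ with $m_b(e)=m_b(e')=1$. Let the graph of $h_2$ have slope $6$ up to the origin, follow $[0,e]$, and continue with slope $1/2$. Define $h_s$ for $s\ge3$ in the same way with $e'$. Take
$$h_1(x)=4x,\qquad \alpha=\beta=(1,N,\dots,N),\qquad(\theta_1,\theta_2,\theta_3)=(5,3,1).$$

For $s\ge2$, the function $y-\theta_ix$ has a unique maximizer under $h_s$, and it decreases at least linearly with the distance from that point. For $i=1,2,3$, these maximizers are $0,e,e$ in group $2$ and $0,0,e'$ in groups $s\ge3$.

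Ignore $h_1$ for the moment. For large $N$, the solution is unique and places every group $s\ge2$ at its own maximizer. In the coordinates $(m_b,m_a)$, group $1$ is then at
$$(0,0),\qquad(1,0),\qquad(1,\mu),\qquad\text{where }\mu=m_a(e)\wedge m_a(e')>0.$$
These points are $0$, $-n_a/(a-b)$, and one of $e,e'$. All lie on or below the graph of $h_1$, so they are the solutions with $h_1$ imposed. However,
$$u_1^1-u_1^2+u_1^3=\frac{\mu}{a-b}\,(-b,1-b)$$
lies strictly above that graph. This is (O2), a contradiction. Hence $|W|\le1$ and $\mathcal K$ has type (A).

**Step 3: if $\dim E=1$, then $E=\ker m_w$ for some $w\in[0,1]$.**

Write $E=\ker\delta$. At a relative interior point of $\mathcal K$,
$$T=\{u:\delta(u_1)=\dots=\delta(u_K)\}.$$
If $\delta$ is mixed, choose slopes $\sigma_s>0$ with $\delta(1,\sigma_1)>0>\delta(1,\sigma_s)$ for $s\ge2$. Take
$$\beta_s=N_s,\quad \alpha_s=N_s\sigma_s,\quad \ell_s(x,y)=N_s(y-\sigma_sx),\quad v_s=(1,\sigma_s)/\delta(1,\sigma_s).$$
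Lemma 4 applies when $N_1$ is much larger than the other weights, a contradiction.

Consequently,
$$\mathcal K=\{(a\mathbf 1+z_sn_w)_s:a\in\mathbb R,\ z\in\mathcal J\}$$
for a closed convex $\mathcal J\subset\mathbb R^K$ with non-empty interior.

**Step 4: $\mathcal J$ is stable under $\vee$.**

A half-space $\{\nu\cdot z\le\rho\}$ is stable under $\vee$ if $\nu$ has at most one positive coordinate. It thus suffices to exclude a smooth point of $\mathcal J$ whose outer normal has $\nu_1,\nu_2>0$. At the corresponding point of $\mathcal K$,
$$T=\{(a\mathbf 1+z_sn_w)_s:\nu\cdot z\le0\}.$$

Take $\alpha=\beta$, with $\beta_2=1$ and all other weights equal to some $N>\max_s\nu_s/\nu_2$. Up to a positive factor, $J_\theta$ equals
$$\sum_s\beta_sz_s-\tau a,\qquad \tau=\frac{(\theta-1)\sum_s\beta_s}{1-w+\theta w}.$$
Here $\tau$ is continuous and increasing in $\theta$, and vanishes at $\theta=1$.

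For a small $\gamma>0$, define the region under $h_s$ as $\{a\mathbf 1+zn_w:z\le b_s(a)\}$, where
$$b_1(a)=-\gamma\big(|a|+(|a|-1)_+\big),\qquad b_2\equiv B:=\gamma\nu_1/\nu_2,\qquad b_s\equiv0\quad(s\ge3).$$
For $\gamma<1/2$, each $h_s$ is concave with positive slopes. Put $c_s=N-\nu_s/\nu_2>0$ for $s\ne2$. On the feasible set,
$$\sum_s\beta_sz_s\le\sum_{s\ne2}c_sz_s\le c_1b_1(a).$$
Equality holds exactly when $z_s=b_s(a)$ for $s\ne2$ and $z_2=-\nu_1b_1(a)/\nu_2$. This choice is feasible for $|a|\le1$.

For small $\gamma$, we can choose $\theta_1>\theta_2>\theta_3>0$ so that $\tau$ equals $\frac32c_1\gamma$, $0$ and $-\frac32c_1\gamma$. The solutions are unique, with $a=-1,0,1$ respectively. In the coordinates $(a,z)$, group $2$ is at $(-1,B)$, $(0,0)$ and $(1,B)$. The alternating sum is $(0,2B)$, which violates $z\le b_2(a)$. This is (O2), a contradiction. So $\mathcal K$ has type (B), and Theorem 2 is proved. ∎

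*Proof of Theorem 3.* Only the converse remains. By symmetry, either $\mathcal A$ consists of the constant vectors, which is the case $\rho=0$, or it has non-empty interior. When all base rates equal $1/2$, the constraint is $\varepsilon\mathcal K$ with $\mathcal K=\{r:(m_{1/2}(r_s))_s\in\mathcal A\}$.

Suppose that the normal $\nu$ at some smooth point of $\mathcal A$ has two non-zero coordinates of the same sign. Then (2) holds with $\delta_s=\nu_sm_{1/2}$ and all $\sigma_s=1$. The obstruction of Step 1 has $\alpha=\beta$, so Lemma 3 gives linear failure with all base rates equal to $1/2$.

Otherwise, since $\sum_s\nu_s=0$, every supporting half-space at a smooth point has the form $a_s-a_{s'}\le\rho$. By symmetry, $\mathcal A$ is a bound on the largest gap. ∎

## 6 The population-average case

The criteria above do not depend on the group sizes. The constraints of Agarwal et al. (2018, 2019) do, because they compare each group with the whole population. The same tools decide the two standard cases.

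**Theorem 4.**

1. *The constraint $\max_s|\mathbb P(g=1\mid S=s)-\mathbb P(g=1)|\le\varepsilon$ always admits a universal score.*
2. *For the constraint $\max_{s,y}|\mathbb P(g=1\mid S=s,Y=y)-\mathbb P(g=1\mid Y=y)|\le\varepsilon$, the link holds if $K=2$ and fails linearly if $K\ge3$.*

*Proof.* 1. Rank the population by $\eta$, breaking ties at random. Let $A_s(q)$ be the acceptance rate of group $s$ when the top fraction $q$ is accepted. It is continuous and non-decreasing from $0$ to $1$. Let $\Pi_m$ be the projection onto $[m-\varepsilon,m+\varepsilon]$.

For $m\in[0,1]$, the quantity $\sum_sp_s\Pi_m(A_s(q))-m$ is non-positive at $q=0$ and non-negative at $q=1$. It is continuous, non-decreasing in $q$ and non-increasing in $m$. Its least root $q(m)$ is therefore non-decreasing, and so is each $a_s(m)=\Pi_m(A_s(q(m)))$. Since $\sum_sp_sa_s(m)=m$, these functions are also continuous.

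Let $\Phi_s(a)$ be the largest value of $\mathbb E[Yg\mid S=s]$ at acceptance rate $a$. It is concave. For a cut-off $t\in[0,1]$ common to all groups, $A_s(q(m))$ maximizes $\Phi_s(a)-ta$. Hence $a_s(m)$ maximizes this function over $[m-\varepsilon,m+\varepsilon]\cap[0,1]$.

Summing with weights $p_s$ shows that $a(m)$ maximizes $\mathbb E[Yg]$ among fair classifiers with $\mathbb E[g]=m$. The corresponding points of $\prod_s\Gamma(Z_s)$ form a compact chain, and Lemma 2 applies.

2. For $K=2$, the constraint is a pair of gap constraints, so Proposition 2 applies.

For $K\ge3$, fix any group sizes and label the groups so that $p_1,p_2<1/2$. Take $\alpha=\beta=p$, and write $\bar x=\sum_sp_sx_s$ and $\bar y=\sum_sp_sy_s$. The constraint is $\varepsilon\mathcal K$ with
$$\mathcal K=\{r:|x_s-\bar x|\le1,\ |y_s-\bar y|\le1\text{ for all }s\}.$$
Let $k$ have $x_1=1$ and $x_s=-p_1/(1-p_1)$ otherwise, and $y_2=-1$ and $y_s=p_2/(1-p_2)$ otherwise. Then $T=\{x_1\le\bar x,\ y_2\ge\bar y\}$. Put
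$$\ell_s(x,y)=\tfrac12\big[(p_s+\mathbb 1_{s=2})y-(p_s+\mathbb 1_{s=1})x\big].$$
On $T$ we have $J_1(u)=\bar y-\bar x\le\sum_s\ell_s(u_s)$, with equality exactly when $x_1=\bar x$ and $y_2=\bar y$. Take
$$v_1=\Big(1,1+\frac1{p_1}\Big),\quad v_2=\Big(1+\frac1{p_2},1\Big),\quad v_3=-\frac{p_1+p_2}{p_3}\mathbf 1,\quad v_s=0\ \ (s>3).$$
Then $\ell_s(v_s)=0$, and $\bar x=\bar y=1$ at $v$. For $u_s=c_sv_s$, the equations $x_1=\bar x=\bar y=y_2$ hold exactly when $c_1=c_2=c_3$. Lemmas 4 and 3 conclude the proof. ∎

## 7 Conclusion

Among symmetric convex criteria, the link between fair regression and fair classification is now completely determined. Two groups can be compared on any number of rates, each with its own tolerance. With three or more groups, one must either bound the gap in a single rate, or equalize one rate exactly and constrain the remaining coordinate in a max-stable way. Under any other criterion in the class, and for small tolerance, optimal decisions at different costs can require different scores.

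The classification concerns the awareness framework. It does not cover non-convex notions such as predictive parity, or size-dependent criteria other than those of Section 6.

## Appendix A. Proof of Lemma 3

**Bounding the local problem.** Replace each $h_s$ by its minimum with two increasing affine functions that pass above all the points $u_s^i$. Give the first a slope larger than every $\theta_i\alpha_s/\beta_s$, and the second a slope smaller than all of them. The solutions are unchanged, and (O1) or (O2) persists. Each $J_{\theta_i}$ now has bounded superlevel sets on the feasible set.

**The distributions.** Choose $\kappa\in(0,1/2)$ so that all slopes of all $h_s$ lie strictly between $\kappa/(1-\kappa)$ and $(1-\kappa)/\kappa$. Put $o=(\kappa,1-\kappa)$. For $\lambda\in(0,1]$, use the change of variables
$$r_s=o+\varepsilon(k_s+\lambda u_s).\tag{3}$$
It maps the graph of $h_s$ to that of a concave function $H_s$ with the same slopes. By the choice of $\kappa$, we have $H_s(0)>0$ and $H_s(1)>1$ for all small $\varepsilon$, uniformly in $\lambda$.

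The graph of $\min(1,H_s)$ on $[0,1]$, preceded by a vertical segment, is thus the frontier of an ROC set $Z_s$. It is realized by a feature with one value per edge, whose two conditional probabilities are the coordinates of that edge. Taking $(p_{s0},p_{s1})_s$ proportional to $(\alpha_s,\beta_s)_s$ defines a distribution $\mathbb P_{\lambda,\varepsilon}$.

Every point of $Z_s$ lies under $H_s$. Conversely, within a fixed neighborhood of $o$, every point under $H_s$ belongs to $Z_s$. Since $\mathcal K+\mathcal D=\mathcal K$, fairness reads $u\in(\mathcal K-k)/\lambda$.

**Passing to the limit.** Suppose that the link does not fail linearly. For $\lambda_j=1/j$, there are then $\varepsilon_j\to0$ and fair scores $f_j$ under $\mathbb P_{\lambda_j,\varepsilon_j}$ whose regret is at most $\varepsilon_j\lambda_j/j$ at every threshold.

Let $t_i=\theta_i/(1+\theta_i)$, and let $u^{i,j}$ be the rates of $\mathbb 1\{f_j>t_i\}$ in the coordinates (3). These points are feasible for $(P_{\theta_i})$. Risk differences equal differences of $J_{\theta_i}(u)$ multiplied by $\varepsilon_j\lambda_j$ and a fixed negative constant. So $u^{i,j}$ maximizes $J_{\theta_i}$ among fair classifiers up to $O(1/j)$.

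Lower every $y$-coordinate of $u^i$ by the same amount $\delta>0$. The resulting point belongs to $T$ and lies strictly under all the $h_s$. The sets $(\mathcal K-k)/\lambda_j$ increase, and their union is dense in $T$. This point is therefore a limit of rescaled rates of fair classifiers under $\mathbb P_{\lambda_j,\varepsilon_j}$. Letting $\delta\to0$ gives
$$\liminf_jJ_{\theta_i}(u^{i,j})\ge J_{\theta_i}(u^i).$$
Bounded superlevel sets and uniqueness of the solution now imply $u^{i,j}\to u^i$.

The thresholds of a score are nested, so $u^{1,j}\le u^{2,j}$. In the limit this excludes (O1). When there are three thresholds,
$$\mathbb 1\{f_j>t_1\}-\mathbb 1\{f_j>t_2\}+\mathbb 1\{f_j>t_3\}$$
is a classifier, so its rates in group $s$ belong to $Z_s$. Hence $u_s^{1,j}-u_s^{2,j}+u_s^{3,j}$ lies on or below the graph of $h_s$. In the limit this excludes (O2), a contradiction. ∎
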